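# On the exact thresholds for training neural networks with small squared errors in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu proved that it is NP-hard to train a network with $n$ hidden nodes and $d$ inputs to within a certain additive error of the optimum. His reductions need unbounded dimension, and his thresholds decay polynomially in $n$ and $d$. We determine the thresholds when $d$ is fixed and $n$ is part of the input. Normalize the outputs in the data to have mean square at most 1. For step networks with positive output weights, the threshold is exactly $1/\sqrt2$ in every dimension $d\ge5$: this error can be reached in polynomial time, and every smaller constant is NP-hard. If the trainer may use $K$ times as many nodes as the network it competes with, the threshold is exactly $1/\sqrt{K+1}$. The hardness holds for all sigmoids, and for data that admit a perfect fit. For averages of $n$ step nodes, the threshold has exponent exactly $-1/2-1/(2d)$ in $n$, for every $d\ge2$. All reductions are deterministic.

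## 1 Introduction

A data set is a list of $M$ rational points $(X_i,Y_i)\in R^d\times R$, with repetitions allowed. We identify a function with its vector of values on the $X_i$, and use the norm $\|v\|=(\frac1M\sum v_i^2)^{1/2}$. The *error* of a network $f$ is $\|E_f\|=\|f-Y\|$. For a class $\mathcal F$, put $e_{\mathcal F}=\inf_{f\in\mathcal F}\|E_f\|$, and call $\|E_f\|-e_{\mathcal F}$ the *relative error* of $f$. The following notion is due to Vu [19].

**Definition.** *A number $\epsilon>0$ is a threshold of $\mathcal F$ if it is NP-hard to find a member of $\mathcal F$ whose relative error is below $\epsilon$.*

We study the three classes of [19]:

- $\mathcal F_n$, the functions $\frac1n\sum_{i=1}^n\mathrm{step}(a_i\cdot x-b_i)$;
- $\mathcal F'_n$, the functions $\sum_{i=1}^nc_i\,\mathrm{step}(a_i\cdot x-b_i)$ with $c_i>0$;
- $\mathcal G_n$, the functions $\sum_{i=1}^nc_i\phi_i(a_i\cdot x-b_i)$ with $c_i>0$ and $\phi_i\in\Phi$.

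Here step is the indicator of $(0,\infty)$. A *sigmoid* is a nondecreasing function with limits 0 and 1, and $\Phi$ is any nonempty family of sigmoids. The last two classes are closed under positive scaling, so the size of a threshold has meaning only after the outputs are normalized. **We always assume $\|Y\|\le1$.**

For more than two nodes, Vu obtained thresholds of order $n^{-3/2}d^{-1/2}$, $n^{-3/2}d^{-3/2}$ and $n^{-5/2}d^{-1/2}$ for these classes, the last under Lipschitz conditions. He asked for the true orders of magnitude and conjectured that $d$ could be removed from the bounds. In his reductions the difficulty comes from the growth of $d$. We ask what remains without it.

**Question.** *Let $d$ be a constant, and let $n$ be given in unary with the data. What is the smallest relative error that a polynomial algorithm can guarantee?*

**Main Theorem.** *Fix $\epsilon>0$, an integer $K\ge1$ and the dimension $d$.*

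*(i) If $d\ge5$, every positive number below $1/\sqrt2$ is a threshold of $\mathcal F'_n$ and of $\mathcal G_n$. More precisely, it is NP-hard to distinguish the following cases:*

- *$e_{\mathcal F'_n}=e_{\mathcal G_n}=0$;*
- *every positive combination of $Kn$ nodes, with arbitrary sigmoids, has error at least $(K+1)^{-1/2}-\epsilon$.*

*The outputs in these data sets take two values, 0 and a constant depending only on $\epsilon$ and $K$.*

*(ii) A polynomial algorithm finds $f\in\mathcal F'_{Kn}$ with $\|E_f\|\le e_{\mathcal F'_n}+(K+1)^{-1/2}$. The same holds for $\mathcal G$ when $\Phi$ is the family of all Lipschitz sigmoids.*

*(iii) If $d\ge2$, then $n^{-1/2-1/(2d)-\epsilon}$ is a threshold of $\mathcal F_n$, even for outputs in $[0,1]$.*

*(iv) If $d\ge2$, a polynomial algorithm trains $\mathcal F_n$ with relative error $O_d(n^{-1/2-1/(2d)})$.*

Part (i) is the principal result. Its proof starts from a set system that either has an exact cover or admits nothing much better than a random choice of sets. Such a system need not be realizable by halfspaces in bounded dimension. We replace each element by a planar grid and each set by a family of parallel lines, and encode membership by divisibility. A Fourier argument shows that this preserves the gap. We then lift the plane to $R^5$ and add points that make each node useful on only one line.

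Section 2 discusses earlier work, and Section 3 prepares the NP-hard problems. Section 4 proves (i) and (ii), and Section 5 proves (iii) and (iv). Section 6 lists open problems.

One consequence of (i) concerns Boolean outputs. Dividing the outputs by their nonzero value shows that $\mathcal F'_n$ and $\mathcal G_n$ have an absolute constant threshold on data in $R^5\times\{0,1\}$.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$. The symbol $|\cdot|$ denotes cardinality or Euclidean length, and $\operatorname{supp}c$ is the set of nonzero coordinates of $c$.

## 2 Previous works in the $l_2$ case

For fixed $n$ and growing $d$, Vu's bounds have been improved. Bartlett and Ben-David [4] obtained dimension-free thresholds, inverse polynomial in $n$, for networks with a threshold or sigmoid output node. Ghoshal and Saket [9] proved that a noisy conjunction is NP-hard to learn weakly by any function of a constant number of halfspaces. Rounding the output of a network then gives constant thresholds for $\mathcal F_n$ and $\mathcal F'_n$ in that regime. Goel, Klivans, Manurangsi and Reichman [10] treat ReLU networks. All these reductions need unbounded dimension.

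In fixed dimension, $n$ must be allowed to grow, since otherwise step networks can be trained by enumeration. Our theorem therefore makes no claim about a fixed $n$. The closest earlier result is that of Froese and Hertrich [7], who showed that *exact* training of ReLU and step networks is NP-hard for $d=2$. They left additive approximation open and did not treat sigmoids. For the related problem of covering points by prescribed halfspaces, Chan and Grant [5] proved APX-hardness in $R^4$.

The rate $n^{-1/2-1/(2d)}$ is known in approximation theory. Makovoz [15] proved the upper bound, and Siegel and Xu [18] proved its sharpness. These results bound the error of the best network, whereas (iii) concerns the difficulty of approaching that error.

We borrow several ideas. The set system of Section 3 is Feige's [6], analysed here for weighted squared error. Repeated special points are used in [19], and the quadratic lifting of the plane to $R^5$ is standard. The algorithm in (ii) is the relaxed greedy method of Jones [12] and Barron [3] (see also [14]), with a step size suited to positive weights. The algorithm in (iv) is an equal-weight version of Makovoz's stratified sampling. Claim 4 is a variant of Alexander's discrepancy inequality [1]. The use of three views of a configuration in Section 5 comes from discrete tomography [8], and a gadget on three parallel lines also appears in [7].

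## 3 Three NP-hard problems

A *Label Cover* instance is a bipartite graph on $U\cup V$ with a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$.

**Theorem 3.1** ([2], [17], in the regular form of [6]). *For every $\delta>0$ it is NP-hard to distinguish satisfiable Label Cover instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges. Vertices on the same side have equal degree, and the degrees and $|\Sigma|$ are bounded in terms of $\delta$.*

**Theorem 3.2.** *For all $\lambda,\eta\in(0,1)$ there is an integer $r$ such that the following holds for every fixed integer $q\ge2$. Consider families $\mathcal S$ of $s$-element subsets of a set $W$, where $|W|=ms$ and $s$ is bounded by a constant. Suppose that each element lies in at most $r$ sets and that any two sets share at most $s/q$ elements. It is NP-hard to distinguish:*

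*(Yes) Some $m$ sets partition $W$.*

*(No) Every $c\in[0,\infty)^{\mathcal S}$ satisfies*

$$\frac1{|W|}\sum_{w\in W}\Big(1-\sum_{S\ni w}c_S\Big)^2+\lambda^2\frac{|\operatorname{supp}c|}{m}\ \ge\ 2\lambda-\lambda^2-\eta.\tag{1}$$

*Proof.* We first ignore the condition on intersections. Take an integer $k\ge4/\eta$ and an instance of Theorem 3.1 with $\delta\le\eta\lambda^4/(2k^4)$.

A *gadget* is a tuple $(v,u_1,\dots,u_k)$, where the $u_i$ are neighbors of $v\in V$, possibly repeated. Each gadget has its own elements, one for each $y\in[k]^\Sigma$. For $u\in U$ and $a\in\Sigma$, the set $S_{u,a}$ contains such an element if, for some $i$, we have $u_i=u$ and $y_{\pi_{uv}(a)}=i$.

By regularity, all sets have the same bounded size. Each element lies in at most $r=k|\Sigma|$ sets. A satisfying labeling gives a partition, and $m=|U|$.

Suppose now that no labeling satisfies more than a $\delta$ fraction of the edges. Given $c$, let $L_u=\{a:c_{u,a}>0\}$. On a gadget, the total weight covering $y$ is

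$$F(y)=\sum_{b\in\Sigma}t_{y_b,b},\qquad t_{i,b}=\sum_{a:\,\pi_{u_iv}(a)=b}c_{u_i,a}.$$

The left side of (1) is the average over gadgets of the cost

$$\mathbb E_y(1-F(y))^2+\frac{\lambda^2}{k}\sum_i|L_{u_i}|.$$

We distinguish three kinds of gadgets.

First, if some $|L_{u_i}|$ exceeds $k/\lambda^2$, the cost is at least $1\ge2\lambda-\lambda^2$.

Second, suppose all lists have size at most $k/\lambda^2$ and two of the projected lists $\pi_{u_iv}(L_{u_i})$ meet. Label each $u$ uniformly from $L_u$, or arbitrarily if $L_u$ is empty. The two projected labels then agree with probability at least $\lambda^4/k^2$. Under any labeling of $U$, however, two independent neighbors of a random $v$ have equal projected labels with probability at most $\delta$, since we may label $v$ by the first projection. So these gadgets form a fraction at most $k^4\lambda^{-4}\delta\le\eta/2$.

In the remaining gadgets, for each $b$ at most one $t_{i,b}$ is nonzero. Put $t_b=\sum_it_{i,b}$. The summands of $F$ are independent, so $F$ has mean $\mu=\frac1k\sum t_b$ and variance $\frac1k(1-\frac1k)\sum t_b^2$. At most $\sum_i|L_{u_i}|$ of the $t_b$ are nonzero. With $\lambda'=\lambda\sqrt{1-1/k}$, the cost is at least

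$$(1-\mu)^2+\frac1k\sum_{t_b>0}\Big(\big(1-\tfrac1k\big)t_b^2+\lambda^2\Big)\ge(1-\mu)^2+2\lambda'\mu\ge2\lambda'-\lambda'^2\ge2\lambda-\lambda^2-\frac2k.$$

This proves (1).

To make the intersections small, number the sets containing each $w$ by distinct members of $[r]$. Replace $W$ by $W\times[q]^r$, and replace $S$ by $q$ sets $(S,t)$, $t\in[q]$. The set $(S,t)$ contains $(w,\omega)$ if $w\in S$ and the coordinate of $\omega$ assigned to $S$ equals $t$. The new sets have size $sq^{r-1}$, and their pairwise intersections have size at most $sq^{r-2}$. The bound $r$ is unchanged, and $m$ becomes $qm$.

A partition lifts to a partition. In the No case, given weights on the new sets, choose independent uniform $t_S\in[q]$ and apply (1) to $c_S=c_{(S,t_S)}$. Taking expectations gives (1) for the new system. Q.E.D.

For the last problem, let $U_{-1},U_0,U_1$ be sets of $m$ integers each. A *progression* is a triple $(u_{-1},u_0,u_1)\in U_{-1}\times U_0\times U_1$ with $u_{-1}+u_1=2u_0$. Two progressions are *disjoint* if they differ in every coordinate.

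**Theorem 3.3** ([11]). *Deciding whether there are $m$ pairwise disjoint progressions is NP-hard, even when the integers are written in unary.*

This is Numerical Matching with Target Sums for distinct integers, after doubling the two sets of summands.

## 4 Proof for $\mathcal F'_n$ and $\mathcal G_n$

It suffices to prove (i) for $d=5$, since we can pad the inputs with zeros. Assume $\epsilon<1$, and put $\lambda=1/(K+1)$ and $\eta=\epsilon^2/21$. Take $r$ from Theorem 3.2, fix an integer $q\ge Kr^2/\eta$, and consider an instance $(W,\mathcal S)$. We may assume that every element lies in some set, since otherwise the answer is evidently No.

**Sites and lines.** Assign the first $|W|$ primes $p_w$ to the elements, and put

$$\alpha_S=\prod_{w\in S}p_w,\qquad A=\max_S\alpha_S,\qquad P=2qA^2,\qquad I=P^2,\qquad J=q^2AI.$$

These numbers are polynomially bounded because $s$ is bounded. The $\alpha_S$ are distinct, and every $p_w\le A$. The *sites of type $w$* are the points

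$$(j,\ i+1/p_w),\qquad j\in[J],\quad i\in\{0,\dots,qI-1\}.$$

In this section, *line* means one of the lines

$$\ell(S,z):\quad x_1+\alpha_Sx_2=z,\qquad S\in\mathcal S,\quad z\in[J+J/q].$$

At every site, $0\le\alpha_Sx_2\le J/q$. Also, $\alpha_S/p_w$ is an integer exactly when $w\in S$. Thus a site of type $w$ lies on exactly one line $\ell(S,\cdot)$ if $w\in S$, and on none otherwise. Set

$$n=m(J+J/q).$$

In the Yes case, the $n$ lines belonging to a partition cover every site exactly once.

**The data set.** Let $\nu(x)=(x_1^2,2x_1x_2,x_2^2,x_1,x_2)$. Identify a vector $Q=(u,t,v,b_1,b_2)$ with the polynomial $Q(x)=Q\cdot\nu(x)$. Identify a linear form $\psi$ in $Q$ with its coefficient vector, so that $\psi(Q)=Q\cdot\psi$. Put $\delta=J^{-9}$ and

$$[\alpha,\alpha']=v-(\alpha+\alpha')t+\alpha\alpha'u.$$

Let $x$ be a site of type $w$, and let $\alpha_1<\dots<\alpha_l$ be the numbers $\alpha_S$ with $S\ni w$. The *forms of $x$* are

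$$\delta u\pm\partial_1Q(x),\qquad\delta u\pm\partial_2Q(x),\qquad\delta u+[\alpha_i,\alpha_{i+1}]\ \ (1\le i<l),\qquad\delta u-[\alpha_1,\alpha_l].\tag{2}$$

Repeat one of them if necessary, so that there are exactly $G=r+4$.

For $\ell=\ell(S,z)$, let $Q_\ell(x)=(x_1+\alpha_Sx_2-z)^2-z^2$. Choose $\kappa\in(0,1]$, the reciprocal of a polynomially bounded integer, so that $\kappa|\psi(Q_\ell)|\le A^{-2}/2$ for all forms $\psi$ and all lines $\ell$. Put $Z=qG+1$. Each site $x$ contributes:

- one copy of $(\nu(x),Z)$;
- $q(qG+2)$ copies of $(\nu(x)+\kappa\psi,\,0)$ for each of its $G$ forms $\psi$.

We call the points $\nu(x)+\kappa\psi$ the *guards* of $x$. Each site contributes $1+qG(qG+2)=Z^2$ data points, so $\|Y\|=1$. The construction takes polynomial time.

**The Yes case.** Fix $\ell=\ell(S,z)$ and consider the affine function $X\mapsto Q_\ell\cdot X+z^2$. It vanishes at $\nu(x)$ for each site $x\in\ell$. At such a site the gradient of $Q_\ell$ is zero, and $[\alpha,\alpha']=(\alpha_S-\alpha)(\alpha_S-\alpha')$. So every form in (2) is at least $\delta$, and the function is at least $\kappa\delta$ at the guards of $x$.

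At any other site, $x_1+\alpha_Sx_2-z$ is a nonzero multiple of some $1/p_w$. The function is then at least $A^{-2}$ at $\nu(x)$, and at least $A^{-2}/2\ge\kappa\delta$ at the guards. Hence

$$Z\,\mathrm{step}(\kappa\delta/2-Q_\ell\cdot X-z^2)$$

equals $Z$ at the lifted sites of $\ell$ and vanishes at all other data points. The $n$ lines of a partition give a perfect fit. No data point lies on the boundary of any of these halfspaces, so scaling the arguments shows that $e_{\mathcal G_n}=0$ as well.

**The No case.** Let $f$ be a network with $Kn$ nodes and arbitrary sigmoids, and write $f/Z=\sum_ig_i$. A node $c\phi(a\cdot X-b)$ is *active* at a site $x$ if all forms of $x$ are positive at $Q=-a$. If the node is not active at $x$, then by monotonicity its value at some guard of $x$ is at least its value at $\nu(x)$.

**Claim 1:** *The sites at which a given node is active lie on one line.*

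*Proof.* Every site lies on a line, so suppose there are at least two active sites. The first four forms force $u>0$, and we scale $Q$ so that $u=1$. If $h$ is the difference of two distinct active sites, the same forms give

$$|h_1+th_2|<\delta,\qquad|th_1+vh_2|<\delta.$$

Here $h_2\ne0$, since otherwise $|h_1|\ge1$. Thus $1/J\le A^{-2}\le|h_2|\le J$, while $|h_1|\le J-1$. The first inequality gives $|t|\le J^2$. Eliminating $h_1$ gives $|v-t^2|\le2J^3\delta$.

Since $[\alpha,\alpha']=(t-\alpha)(t-\alpha')+v-t^2$, the remaining forms of any active site give

$$(t-\alpha_i)(t-\alpha_{i+1})>-3J^{-6},\qquad(t-\alpha_1)(t-\alpha_l)<3J^{-6}.$$

So $t$ is within $2J^{-3}$ of some $\alpha_S$, where $S$ contains the type of that site. The $\alpha_S$ are distinct integers, so $S$ is the same for all active sites. Finally, $h_1+\alpha_Sh_2$ is an integer of absolute value below $\delta+2J^{-2}<1$, and is therefore zero. Q.E.D.

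Assign each node that is active somewhere to a line containing its active sites. For a point $x$ of a line $\ell$, put

$$C_\ell(x)=\min\Big(1,\sum_{i\text{ assigned to }\ell}g_i(\nu(x))\Big).$$

For a site $x$, put $F(x)=\sum_{\ell\ni x}C_\ell(x)\in[0,r]$. Let $T$ be the average of $(1-F(x))^2$ over all sites.

**Claim 2:** $\|E_f\|^2\ge\frac q{q+1}T$.

*Proof.* Write $f(\nu(x))/Z=F^\circ+B$, where $F^\circ$ comes from the nodes assigned to lines through $x$. Either $F(x)=F^\circ$ or $1\le F(x)\le F^\circ$. In both cases $|1-F(x)|\le|1-F^\circ|$.

The nodes contributing to $B$ are inactive at $x$, and all nodes are nonnegative. So $B\ge0$ is at most the sum of $f/Z$ over the $G$ guards of $x$. Each guard is repeated at least $qG$ times. By Cauchy–Schwarz, the mean squared error on the $Z^2$ data points of $x$ is at least

$$(F^\circ+B-1)^2+qB^2\ge\frac q{q+1}(1-F^\circ)^2.$$

Now average over the sites. Q.E.D.

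**Claim 3:** $T\ge\lambda-20\eta$.

*Proof.* We first make the $C_\ell$ constant on long segments. Along a line, a node is a monotone function of a polynomial of degree at most two. Its truncation at 1 thus has total variation at most 2. Truncating the individual nodes at 1 does not change $C_\ell$. So the total variations of all the $C_\ell$ sum to at most $2Kn\le4KmJ$.

Divide the sites among the $q$ strips $(\beta-1)I<x_2\le\beta I$, $\beta\in[q]$. In each strip, replace $C_\ell$ by its value at height $\beta I$. A line has at most $sI$ sites in a strip, and there are $qmsIJ$ sites in all. The average absolute change in $F$ is therefore at most $4K/q$, and $T$ changes by at most $8Kr/q\le8\eta$.

Next, replace the value on $\ell(S,z)$ by zero unless $J/q<z\le J$. This affects only sites with $j\le J/q$ or $j>J-J/q$, and changes the average by at most $2r^2/q\le2\eta$.

Fix a strip, and let $\mathcal I$ be its set of $I$ consecutive indices $i$. Let $c_S(z)\in[0,1]$ be the value now carried by $\ell(S,z)$ in this strip, extended by zero to all integers $z$. At most $Kn$ of these values are nonzero. For $\sigma\in\{0,1\}$, define

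$$T_\sigma=\frac1{|W|IJ}\sum_{w\in W}\sum_{i\in\mathcal I}\sum_{j\in[J]}\Big(1-\sum_{S\ni w}c_S\big(j+\alpha_Si+\sigma\alpha_S/p_w\big)\Big)^2.$$

The average over the strip is $T_1$, so it suffices to prove $T_1\ge\lambda-10\eta$.

In $T_0$ the weights $c_S(j+\alpha_Si)$ do not depend on $w$, so (1) applies for each pair $(i,j)$. The average size of the support is at most $Kn/J=Km(1+1/q)$. Since $(K+1)\lambda^2=\lambda$, we obtain

$$T_0\ge2\lambda-\lambda^2-\eta-K\lambda^2(1+1/q)\ge\lambda-2\eta.\tag{3}$$

To compare $T_1$ with $T_0$, expand the squares. As $j$ runs through $[J]$, the argument of each $c_S$ runs through its whole support. Hence only products from two different sets can contribute to $T_1-T_0$.

Put $\hat c_S(\theta)=\sum_zc_S(z)\mathbf e(-\theta z)$ and $D(y)=\frac1I\sum_{i\in\mathcal I}\mathbf e(yi)$. Let $S\ne S'$ both contain $w$, and put $\Delta=\alpha_S-\alpha_{S'}$. Their product, summed over $j$ and averaged over $i$, equals

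$$\int_0^1\hat c_S(\theta)\,\overline{\hat c_{S'}(\theta)}\,D(\theta\Delta)\,\mathbf e(\sigma\theta\Delta/p_w)\,d\theta.$$

The quantity $\Psi_{S,S',w}(\theta)=|D(\theta\Delta)|\,|\mathbf e(\theta\Delta/p_w)-1|$ is symmetric in $S$ and $S'$. Using $2|ab|\le|a|^2+|b|^2$, we get

$$|T_1-T_0|\le\frac1{|W|J}\sum_S\int_0^1|\hat c_S(\theta)|^2\sum_{w\in S}\ \sum_{S'\ni w,\,S'\ne S}\Psi_{S,S',w}(\theta)\,d\theta.\tag{4}$$

Fix $S$ and $\theta$. For a pair $(w,S')$, let $h$ be an integer nearest to $\theta\Delta$. There are three possibilities.

- If $|\theta\Delta-h|\ge1/P$, summing the geometric series gives $|D(\theta\Delta)|\le P/(2I)$. Hence $\Psi\le1/P$.
- If $|\theta\Delta-h|<1/P$ and $p_w$ divides $h$, then $\Psi\le2\pi/(p_wP)\le\pi/P$.
- Otherwise we call the pair *resonant*, and use $\Psi\le2$.

Suppose that $(w,S')$ and $(w^*,S^*)$ are both resonant, with associated integers $h,\Delta$ and $h^*,\Delta^*$. The fractions $h/\Delta$ and $h^*/\Delta^*$ differ by less than $2/P\le A^{-2}$, and their denominators have absolute value below $A$. They are therefore equal, so $h\Delta^*=h^*\Delta$.

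The prime $p_{w^*}$ divides $\Delta^*$ and does not divide $h^*$, so it divides $\Delta=\alpha_S-\alpha_{S'}$. It also divides $\alpha_S$. Hence $w^*\in S\cap S'$. Thus the elements of all resonant pairs lie in a single intersection $S\cap S'$, and there are at most $rs/q$ resonant pairs.

The inner double sum in (4) is consequently at most $rs(2/q+\pi/P)\le4rs/q$. By Parseval's identity, $\sum_S\int|\hat c_S|^2\le Kn\le2KmJ$. Since $|W|=ms$, we conclude that $|T_1-T_0|\le8Kr/q\le8\eta$. Together with (3), this proves the claim. Q.E.D.

Claims 2 and 3 give $\|E_f\|^2\ge\lambda-21\eta=\lambda-\epsilon^2$. Hence $\|E_f\|\ge\sqrt\lambda-\epsilon$, which proves (i).

**The algorithm for (ii).** In fixed dimension we can find, in polynomial time, the single node closest to a given vector. For step nodes, enumerate the subsets of the data cut off by halfspaces. On each subset, the best weight is the positive part of the mean of the vector.

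For arbitrary Lipschitz sigmoids, enumerate the polynomially many weak orders that linear functions induce on the data. For each order, compute the nonnegative isotonic regression. Its values are block means or zero, and it is realized by a piecewise linear sigmoid. In both classes the zero vector is also realized by a node.

Start with $f_0=0$. For $t=1,\dots,Kn$, put $\theta=1/(n+t)$ and

$$f_t=(1-\theta)f_{t-1}+g,$$

where $g$ is the node closest to $Y-(1-\theta)f_{t-1}$. Each step multiplies a common denominator of the values by at most $(n+t)M!$, so the bit lengths remain polynomial.

Let $f^*=\sum_{i=1}^ng_i$ be any competing network. Replacing it by its best nonnegative multiple, we may assume $\|f^*\|\le\|Y\|\le1$. The $g_i$ are nonnegative, so $\sum\|g_i\|^2\le\|f^*\|^2\le1$. Put $e=\|f^*-Y\|$ and $\beta_t=\sqrt{n/(n+t)}$.

We show by induction that $\|f_t-Y\|\le e+\beta_t$. This is clear for $t=0$. The chosen node does at least as well as $n\theta g_i$ with $i$ uniformly random. That random node has mean $\theta f^*$ and variance at most $n\theta^2$, so

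$$\|f_t-Y\|^2\le\big(e+(1-\theta)\beta_{t-1}\big)^2+n\theta^2\le(e+\beta_t)^2.$$

The last inequality follows from $(1-\theta)^2\beta_{t-1}^2+n\theta^2=\beta_t^2$. Since $\beta_{Kn}=(K+1)^{-1/2}$, this proves (ii). Q.E.D.

## 5 Proof for $\mathcal F_n$

In this section, constants may depend on $d$ and $\epsilon$, and we assume $\epsilon\le1$. Take an instance of Theorem 3.3. Let $B\ge m$ be a sufficiently large, polynomially bounded integer that bounds the absolute values of its numbers. Put

$$D=B^5,\qquad L=B^{\lceil6/\epsilon\rceil},\qquad n=mL^d,\qquad\tau=1/(3dD^2L).$$

For a nonzero $w\in R^{d+1}$, let $\chi_w(x)=2\,\mathrm{step}(w\cdot(1,x))-1$. Let $\Omega$ be the multiset of points $(z_1,\dots,z_d)/z_0$, where $z$ ranges over the integer vectors with $|z|\le n^3$ and $z_0>0$. For unit vectors $w,w'$, averaging over $\Omega$ gives

$$\langle\chi_w,\chi_{w'}\rangle_\Omega=\tfrac2\pi\arcsin(w\cdot w')+O(n^{-3}).\tag{5}$$

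Indeed, the main term is the average over the solid half-ball. Only an $O(n^{-3})$ fraction of the unit lattice cubes meet its boundary or one of the hyperplanes $w^\perp$, $w'^\perp$.

**Claim 4:** *Let $w_1,\dots,w_{2n}$ be unit vectors, let $\sigma_i=\pm1$, and let $0<\rho\le1$. Suppose that $N$ indices $i$ satisfy $|w_i\cdot w_j|\le\cos\rho$ for all $j\ne i$. Then, for a constant $c>0$,*

$$\Big\|\sum_i\sigma_i\chi_{w_i}\Big\|_\Omega^2\ge\frac{cN\rho}{\sqrt{\log n}}-O(1/n).$$

*Proof.* On $[-1,1]$ we have $\arcsin t=\sum_{l\text{ odd}}a_lt^l$, with positive coefficients $a_l=\Theta(l^{-3/2})$. By (5), the left side equals $\frac2\pi\sum_la_l|V_l|^2+O(1/n)$, where $V_l=\sum_i\sigma_iw_i^{\otimes l}$.

Let $V'_l$ be the part of $V_l$ coming from the $N$ special indices. For $l\ge2\rho^{-2}\ln(4n)$ we have $\cos^l\rho\le\exp(-l\rho^2/2)\le1/(4n)$. Hence $V_l\cdot V'_l\ge N/2$ and $|V'_l|^2\le3N/2$, which give $|V_l|^2\ge N/6$. Sum over these odd $l$. Q.E.D.

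**The data set.** Write points of $R^d$ as $(\xi,y)\in R^{d-1}\times R$, and let $e_1$ denote the first coordinate vector. The hyperplane $y=a\cdot\xi+b$ has *parameter* $p=(a,b)$. Put $w(p)=(-b,-a,1)$ and $\chi_p=\chi_{w(p)}$. We use two elementary facts.

(a) The angle between $w(p)$ and $w(p')$ is at most $|p-p'|$.

(b) Let $|p|\le1$. If the line spanned by $w$ makes an angle below $\rho\le1/10$ with $w(p)$, then $w$ is a multiple of some $w(p')$ with $|p'-p|\le4\rho$.

For (a), radial projection to the unit sphere does not increase lengths outside the unit ball. For (b), one of $\pm w/|w|$ is within $\rho$ of $w(p)/|w(p)|$. Its last coordinate is at least $1/2$, and we divide by that coordinate.

For $k\in\{-1,0,1\}$, let $H_k(a,b)=(a,b+kDa_1)$, so that $\chi_p(x+kDe_1)=\chi_{H_kp}(x)$. Let $\Gamma=\tau D[L]^d$. The *$k$-targets* are the parameters

$$p(k,\gamma,u)=H_k\gamma+(0,\tau u),\qquad\gamma\in\Gamma,\quad u\in U_k.$$

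For each $k$, these are $n$ distinct points of $\tau\mathbb Z^d$, all of length at most 1. With signs $\sigma_\gamma$ specified below, the data points are

$$\Big(x+kDe_1,\ \ \frac12+\frac1{2n}\sum_{\gamma\in\Gamma}\sum_{u\in U_k}\sigma_\gamma\chi_{p(k,\gamma,u)}(x)\Big),\qquad x\in\Omega,\quad k\in\{-1,0,1\}.$$

All outputs lie in $[0,1]$.

For each of the at most $m^2$ progressions $t=(u_{-1},u_0,u_1)$, put

$$p_{\gamma,t}=\gamma+\tau\big((u_1-u_0)e_1/D,\ u_0\big),\qquad g_{\gamma,k,t}=\chi_{H_kp_{\gamma,t}}-\chi_{p(k,\gamma,u_k)}.$$

The two parameters in $g_{\gamma,k,t}$ differ by at most $2B\tau/D$. By (5) and (a), $\|g_{\gamma,k,t}\|_\Omega^2=O(B\tau/D)$.

Choose the signs one at a time, so that the vector $\sigma_\gamma(g_{\gamma,k,t})_{k,t}$ has nonpositive inner product with the sum of its predecessors. This takes polynomial time and ensures

$$\sum_{k,t}\Big\|\sum_\gamma\sigma_\gamma g_{\gamma,k,t}\Big\|_\Omega^2=O(m^2L^dB\tau/D).$$

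**The Yes case.** Let $t$ range over $m$ disjoint progressions, and put $f=\frac12+\frac1{2n}\sum_{\gamma,t}\sigma_\gamma\chi_{p_{\gamma,t}}$. On the finite data set, $f$ agrees with a member of $\mathcal F_n$. By Cauchy–Schwarz,

$$4n^2\|E_f\|^2=O(m^3L^dB\tau/D)=O(L^d\tau/B).\tag{6}$$

**The No case.** Let $f\in\mathcal F_n$. Say that a node *serves* a $k$-target $p$ if its boundary has a parameter $p'$ with $|H_kp'-p|\le\tau/10$. For each $k$, a node serves at most one $k$-target. Let $N_k$ be the number of unserved $k$-targets.

**Claim 5:** $N_{-1}+N_0+N_1\ge L^d$.

*Proof.* Select one serving node for each served target. At least $n-\sum N_k$ nodes are selected for all three values of $k$. Suppose such a node has parameter $(a,b)$ and serves the targets $p(k,\gamma_k,u_k)$, where $\gamma_k=(a^{(k)},b^{(k)})$.

Each $a^{(k)}$ is within $\tau/10$ of $a$, so they have a common value $a^*$. Moreover,

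$$|b-b^{(k)}+kD(a_1-a_1^*)-\tau u_k|\le\tau/10.$$

Thus $|b-b^{(k)}|<\tau D/2$, and the three $\gamma_k$ coincide. Taking the second difference in $k$ gives $|u_{-1}-2u_0+u_1|\le2/5$. So the $u_k$ form a progression.

Different nodes with the same $\gamma$ yield disjoint progressions. There are therefore at most $m-1$ of them for each $\gamma$, and $n-\sum N_k\le(m-1)L^d$. Q.E.D.

Choose $k$ with $N_k\ge L^d/3$. On the corresponding third of the data, translated back to $\Omega$, the function $2n(f-Y)$ is a signed sum of $2n$ functions $\chi_w$. This includes constant nodes, for which $w=(\pm1,0,\dots,0)$. By (b), the unserved targets satisfy the hypothesis of Claim 4 with $\rho=\tau/40$. The term $O(1/n)$ is negligible, and so, for a constant $c'>0$,

$$4n^2\|E_f\|^2\ge c'L^d\tau/\sqrt{\log n}.\tag{7}$$

Now $\log n=O(\log B)$ and $L^d\tau\ge n^{1-1/d}/(3dB^{11})$. For large $B$, the lower bound on $\|E_f\|$ from (7) exceeds the upper bound from (6) by at least

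$$n^{-1/2-1/(2d)}B^{-6}\ge n^{-1/2-1/(2d)-\epsilon}.$$

A trainer with smaller relative error would therefore decide the problem of Theorem 3.3. This proves (iii).

**The algorithm for (iv).** Enumerate the $O(M^d)$ indicator vectors that halfspaces induce on the data. Compute the convex combination $f^*$ of them that is closest to $Y$. This is a convex quadratic program, solvable exactly in polynomial time [13]. Clearly $\|f^*-Y\|\le e_{\mathcal F_n}$.

We use Haussler's packing lemma in the form of [16, Lemma 5.14]. If a set system induces $O(l^d)$ subsets on any $l$ points, then any subfamily whose indicators satisfy $\|h-h'\|^2>\delta$ pairwise has $O(\delta^{-d})$ members. Thus, for each $j\in[n]$, a greedy maximal packing partitions our indicators into at most $j$ classes of squared diameter $O(j^{-1/d})$.

Regard the coefficients of $f^*$ as a unit mass, and process $j=n,n-1,\dots,1$. At stage $j$ the remaining mass is $j/n$, so some class of the $j$th partition carries at least $1/n$. Remove exactly $1/n$ from that class, and let $\bar h_j$ be the barycenter of the removed mass. Then $f^*=\frac1n\sum\bar h_j$.

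For $j=1,\dots,n$, choose $h_j$ in the class used at stage $j$ so that

$$\Big\langle h_j-\bar h_j,\ \sum_{i<j}(h_i-\bar h_i)\Big\rangle\le0.$$

Such a choice exists by averaging. The network $f=\frac1n\sum h_j$ belongs to $\mathcal F_n$, and since $d\ge2$,

$$\|f-f^*\|^2\le n^{-2}\sum_{j=1}^nO(j^{-1/d})=O(n^{-1-1/d}).$$

The triangle inequality gives (iv). Q.E.D.

## 6 Remarks and open problems

- The No case of Section 4 uses only that the activations are nonnegative and nondecreasing. It also applies when the trainer uses ReLU nodes with positive output weights, or designs a separate activation of this kind for each node.

- For a prescribed sigmoid, such as the logistic function, we have proved only the hardness half. The matching algorithm needs a procedure that fits one node optimally.

- Part (i) leaves dimensions 2, 3 and 4 open. It also leaves open the best constant when the outputs are restricted to $[0,1]$ instead of being normalized in mean square.

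- The Yes instances of Section 5 are only shown to be fitted approximately. We do not know the right exponent for $\mathcal F_n$ when a perfect fit is promised, or whether the factor $n^{-\epsilon}$ in (iii) can be replaced by a constant.
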